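# RADON MEASURES OCCURRING AS COMMODITIES OF OPTIMAL TRANSPORTATION FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-commodity transportation flow problem in Radon measures on the unit cube of $\mathbb R^m$, $m\ge2$, with cost rates that are Lipschitz in the position. Let $\sigma$ be a vector measure with measure divergence and compact support in the open cube. We prove that $\sigma$ is the flow of one commodity in an optimal solution, for a suitable cost rate and suitable further commodities, if and only if its mass stays bounded under a class of nearly conformal deformations. In that case the solution can be made unique, with a polyhedral cost rate having polynomial coefficients and with polynomial supplies for all further commodities. For a subclass of flows, which allows arbitrary Radon measures as cross-sections in a box, a semialgebraic norm independent of the position suffices. Finally, the existence of an integrable multiplier in the maximum principle is undecidable for rational polynomial data.

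**Keywords:** transportation flows, multidimensional control problems, regularity of multipliers, universality.

**2020 Mathematics Subject Classification:** Primary: 49N15, 49N60; Secondary: 03D35, 49K20, 49Q22, 90B06.

## 1 Introduction

**a) The transportation flow problem.** The shipment of $n$ commodities within $\Omega\subset\mathbb R^m$ is described by the problem (T):

$$R(\nu)=\int_\Omega r\Big(t,\frac{d\nu}{d|\nu|}(t)\Big)\,d|\nu|(t)\to\text{Min!}\tag{1.1}$$

over all $n\times m$ matrices $\nu$ of Radon measures on $\Omega$ with

$$\int_\Omega D\zeta:d\nu=\int_\Omega\zeta\cdot d\alpha\qquad\forall\,\zeta\in C^1(\mathbb R^m,\mathbb R^n).\tag{1.2}$$

The $k$th row of $\nu$ is the flow of the $k$th commodity, and $\alpha_k$ is its signed supply.

*Basic assumptions:*

(V1): $m\ge2$, and $\Omega$ is a compact Lipschitz domain.

(V2): $r(t,\cdot)$ is convex and positively homogeneous of degree one. Moreover, $\gamma_1|v|\le r(t,v)\le\gamma_2|v|$ with $\gamma_1>0$, and $|r(t,v)-r(t',v)|\le L|t-t'||v|$.

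(V3): The $\alpha_k$ are signed Radon measures with $\alpha_k(\Omega)=0$.

Klötzler [8] posed this problem in $(L_\infty)^*$. Wagner [15] showed that, under (V1)–(V3), Radon measures suffice for strong duality with the deposit problem, in which $\int x\cdot d\alpha$ is maximized subject to $Dx(t):v\le r(t,v)$ for all $v$. (By Lusin's theorem, his dual functional equals $-R$.) By this duality, the maximum principle for the deposit problem holds exactly, with an integrable multiplier, if and only if (T) has an absolutely continuous optimal flow.

**b) Outline and main results of the paper.** The motive of [15] was to make the dual variables more regular. We determine how far this can go in the interior of $\Omega$, by describing all compactly supported measures that occur as rows of optimal flows.

For an $m\times m$ matrix $A$, put $a(A)=\operatorname{tr}A/m$ and $A^\circ=A-a(A)I$.

**Definition 1.1.** An *interior flow* is an $\mathbb R^m$-valued Radon measure with compact support in $\operatorname{int}\Omega$ whose divergence is a measure. A map $\xi\in C^1(\Omega,\mathbb R^m)$ is an *$\varepsilon$-dilation* if $|(D\xi)^\circ|\le\varepsilon\,a(D\xi)$ on $\Omega$. A measure $\sigma$ is *dilation-bounded* if, for some $\varepsilon>0$ and $C$,

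$$\int a(D\xi)\,d|\sigma|\le C\max_\Omega|\xi|\qquad\text{for all }\varepsilon\text{-dilations }\xi.\tag{1.3}$$

For $\varepsilon<1$ and convex $\Omega$, these maps belong to the $\delta$-monotone mappings of quasiconformal geometry [9]. For injective $\xi$, the integral in (1.3) is then comparable with the mass of the image of the flow.

**Theorem 1.2** (Necessary condition). *Assume* (V1)–(V3). *Let $\nu$ be optimal, $K\subset\operatorname{int}\Omega$ compact and $0<\varepsilon<\gamma_1/\gamma_2$. Then the restriction of $\nu$ to $K$ satisfies* (1.3). *Moreover, there is $C$ such that*

$$\sum_j|\nu|\big(B(t^j,\delta\varrho_j)\big)\le C\delta^{\varepsilon/2}\tag{1.4}$$

*for all $\delta\in(0,1)$ and all disjoint open balls $B(t^j,\varrho_j)\subset K$.*

Our main result states that there is no further restriction, even for unique solutions of linear programs with polynomial coefficients. Put $\omega(t)=\prod_it_i(1-t_i)$ on $[0,1]^m$.

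**Theorem 1.3** (Characterization). *Let $\Omega=[0,1]^m$, $m\ge2$. There exist $n$, a linear form $Z(v)$ on $\mathbb R^{n\times m}$ with integer coefficients, and linear forms $b_1(t,v),\dots,b_J(t,v)$ with coefficients in $\mathbb Q[t]$, all depending only on $m$, such that the following are equivalent for every interior flow $\sigma$.*

1) *$\sigma$ is a row of an optimal flow of some problem* (T) *on $\Omega$ satisfying* (V1)–(V3), *with any number of commodities.*

2) *$\sigma$ is dilation-bounded.*

3) *There is an $m\times m$ matrix measure $T_0$, whose rows are interior flows, with $|\sigma|\le\operatorname{tr}T_0$ and $|T_0|\le C\operatorname{tr}T_0$ for some $C$.*

4) *For some $\kappa,c\in\mathbb N$ and $\theta\in[0,1]$, the problem* (T) *with the data*

$$r(t,v)=\max\Big\{|v|_\infty,\ \kappa|Z(v)|,\ \max_j|\kappa Z(v)-b_j(t,v)|\Big\},\tag{1.5}$$

$$\alpha=-\big(\operatorname{div}\sigma,\ c\,\partial_1\omega,\ c\theta\,\partial_1\omega,\ c\theta^2\partial_1\omega,\ 0,\dots,0\big)\tag{1.6}$$

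*has exactly one optimal flow, and $\sigma$ is its first row.*

For a smaller class of flows, the dependence of $r$ on $t$ can be removed.

**Theorem 1.4** (Cost rates independent of the position). *Suppose that* 3) *holds with a symmetric, positive semidefinite $T_0$. Then $\sigma$ is the first row of the unique optimal flow of a problem* (T) *on $[0,1]^m$ in which $r$ is a semialgebraic norm independent of $t$ and all other commodities have polynomial supply densities.*

**Corollary 1.5.** *Let $\Omega=[0,1]^m$, $m\ge2$.*

1) *Every divergence-free interior flow in $L_p$, $p>1$, has property* 4) *of Theorem* 1.3.

2) *Some divergence-free interior flow in $L_1$ is not a row of any optimal flow under* (V1)–(V3).

3) *Let $\mu$ be any signed Radon measure on $Q=[\frac14,\frac13]^{m-1}$. For some semialgebraic norm independent of $t$ and some polynomial supply densities, the optimal flow is unique and its first row equals $e_1\,dt_1\otimes\mu$ on $(\frac14,\frac34)\times Q$.*

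In particular, the hypothesis of [15, Theorem 3.5] that the singular parts have Lebesgue-null supports can fail for polynomial data.

**Theorem 1.6** (Undecidability). *For each $m\ge2$ there are $\kappa,c\in\mathbb N$ such that no algorithm decides, given a rational $\theta\in[0,1]$, whether the problem* (1.5)–(1.6) *with $\alpha_1=0$ has an absolutely continuous optimal flow.*

Our constructions use many commodities and norms whose unit balls have flat faces. They make no assertion about a norm given in advance. Whether Theorem 1.4 extends to all dilation-bounded flows remains open.

The results contrast with the case of one commodity and Euclidean cost, where optimal flows on convex domains inherit $L_p$ bounds from the data [12]. Vector-valued flow problems are studied in [3, 10, 11], and [2] obtains integrable solutions in the interior for strictly convex, asymptotically radial integrands of linear growth. The closest example known to us is a fractal optimal plan for a multistochastic transport problem with polynomial cost [5]. Theorems of a similar type exist for other problems. Finite linear programs reduce to two-commodity network flows [7], finitely forcible graphons are universal [4], and every measurable control is time-optimal for some $C^\infty$ system [14].

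We borrow several ideas: inner variations and first-variation tensors (cf. [1]), calibration by constant forms, and the Cantor coding of stacks [13].

Section 2 treats the necessary conditions. Section 3 constructs a system of linear differential inequalities whose unique solution is prescribed through one real number. Section 4 converts this system into transportation problems.

**c) Notations.** We write $|\cdot|$ for the Euclidean norm and for the variation of a measure, $|\cdot|_\infty$ for the maximum norm, and $\|\xi\|=\max_\Omega|\xi|$. Integrable functions are identified with measures. Measures on $\Omega$ are extended by zero and differentiated in $\mathbb R^m$. Divergences are taken row by row, so (1.2) reads $-\operatorname{div}\nu=\alpha$. A measure $\mu$ *lies in* a cone, possibly depending on $t$, if $d\mu/d|\mu|$ does so $|\mu|$-a.e. A continuous function is *computable* if a program yields rational polynomials approximating it uniformly to any requested accuracy.

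**d) Stack machines.** A *machine* has finitely many states, two stacks holding infinite bit strings, and two registers $o_1,o_2\in[0,1)$. The state and the two top bits determine the next state and at most one operation on each stack and each register. The stack operations are pop and push. The register operations are $o\mapsto0$, $o\mapsto o/2$ and $o\mapsto(o+1)/2$. In an *output state* $p$, the machine emits $(p,o_1,o_2)$. Initially, the first stack holds the input and everything else is zero.

Two stacks simulate a Turing tape [6]. A universal Turing machine, reading a program followed by an infinite string of data, therefore gives the following standard fact.

**Lemma 1.7.** *For each finite set of output states there is one machine with this property. For every infinite set $\mathcal L$ of triples $(p,o_1,o_2)$, with $p$ an output state and dyadic $o_i\in[0,1)$, there is an input on which the machine runs forever and emits exactly the elements of $\mathcal L$. From a program enumerating $\mathcal L$, one can compute such an input with finitely many ones.*

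## 2 Relations between optimal flows and dilations

**a) Proof of Theorem 1.2.**

**Step 1.** Take $\chi\in C_c^\infty(\operatorname{int}\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Let $\xi$ be an $\varepsilon$-dilation, $a=a(D\xi)$ and $\nu=v|\nu|$. For small $h>0$, the map $\Phi=\mathrm{id}-h\chi\xi$ is a diffeomorphism, $ha\le1$, and all segments $[\Phi(t),t]$ with $t\in\Omega$ lie in $\Omega$.

The measure $\nu'=\Phi_\#(v\,D\Phi^T|\nu|)$ satisfies $\int D\zeta:d\nu'=\int\zeta\circ\Phi\cdot d\alpha$. Let the $k$th row of $\nu''$ be the $\alpha_k$-integral of the unit flows along the segments from $\Phi(t)$ to $t$. Then $\nu'+\nu''$ is feasible, and $R(\nu'')\le\gamma_2h\|\xi\|\,|\alpha|(\Omega)$. Further,

$$v\,D\Phi^T=(1-h\chi a)v-h\,v\big(\chi(D\xi)^\circ+\xi\otimes\nabla\chi\big)^T.$$

For small $h$, (V2) therefore gives

$$r(\Phi(t),v\,D\Phi^T)\le r(t,v)-h(\gamma_1-\varepsilon\gamma_2)\chi a+h\|\xi\|\big(\gamma_2|\nabla\chi|+2L\big).$$

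Integrating and using $R(\nu)\le R(\nu')+R(\nu'')$, we obtain $\int\chi a\,d|\nu|\le C\|\xi\|$.

**Step 2.** For (1.4) it suffices to consider finitely many balls. Put $\xi(t)=t$ outside them, and in the $j$th ball put

$$\xi(t)=t^j+(t-t^j)\max\{|t-t^j|/\varrho_j,\ \delta\}^{-\varepsilon/2}.$$

This Lipschitz map sends each ball into itself. Almost everywhere, $D\xi$ is a positive multiple of $I$ or of $I-\frac\varepsilon2e\otimes e$ with $|e|=1$. Both matrices lie in the convex cone $\{|A^\circ|\le\varepsilon a(A)\}$. The mollifications of $\xi$ are thus uniformly bounded $\varepsilon$-dilations. Since $a(D\xi)=\delta^{-\varepsilon/2}$ on the small balls, Step 1 and Fatou's lemma yield (1.4). ∎

From now on, $\Omega=[0,1]^m$.

**b) Two auxiliary results.**

**Lemma 2.1.** *In Theorem* 1.3, 2) *implies* 3).

**Proof.** The function $\ell(A)=a(A)-|A^\circ|/\varepsilon$ is positively homogeneous and superadditive. For continuous matrix fields $A$ on $\Omega$, define

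$$p(A)=\inf\Big\{C\|\xi\|-\int\ell(D\xi-A)\,d|\sigma|\ \Big|\ \xi\in C^1,\ \ell(D\xi-A)\ge0\text{ on }\Omega\Big\}.$$

The choice $\xi(t)=(1+1/\varepsilon)\|A\|\,t$ shows that $p(A)\le C'\|A\|$. By (1.3), $p(0)=0$. Since $p$ is subadditive, it is finite and sublinear. The theorems of Hahn–Banach and Riesz provide a matrix measure $T$ with $\int A:dT\le p(A)$ for all $A$.

From $p(D\xi)\le C\|\xi\|$ we see that $\operatorname{div}T$ is a measure. Let $\phi$ and $E$ be continuous, with $\operatorname{tr}E=0$ and $|E|\le\phi$. Taking $\xi=0$ in $p(-\phi I-\varepsilon E)$ gives

$$\int(\phi I+\varepsilon E):dT\ge\int(\phi-|E|)\,d|\sigma|\ge0.$$

With $E=0$ we get $\operatorname{tr}T\ge|\sigma|$. Varying $E$, we get $\varepsilon|T^\circ|\le\operatorname{tr}T$. Now set $T_0=\chi T$, where $0\le\chi\in C_c^\infty(\operatorname{int}\Omega)$ equals $1$ on $\operatorname{supp}\sigma$. ∎

**Lemma 2.2.** *Every $\sigma\in L_p$, $p>1$, with compact support in $\operatorname{int}\Omega$ is dilation-bounded.*

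**Proof.** We may assume $p<\infty$. Let $p'$ be the conjugate exponent. For $\eta\in C^1_c(\mathbb R^m,\mathbb R^m)$ we have

$$(m-1)\Delta\,a(D\eta)=\sum_{i,j}\partial_i\partial_j(D\eta)^\circ_{ij}.$$

The Calderón–Zygmund inequality gives $\|a(D\eta)\|_{p'}\le C_p\|(D\eta)^\circ\|_{p'}$. Apply it to $\eta=\chi\xi$, with $\chi$ as above and $\xi$ an $\varepsilon$-dilation:

$$\|\chi\,a(D\xi)\|_{p'}\le C_p\varepsilon\|\chi\,a(D\xi)\|_{p'}+C\|\xi\|.$$

For $\varepsilon<1/C_p$, Hölder's inequality now gives (1.3). ∎

## 3 Differential inequalities with a prescribed solution

A *rule* for Lipschitz functions $y_1,y_2,\dots$ on $\Omega$ is an inequality, required a.e., which is linear in $1,\theta,\theta^2,y_l,\partial_iy_l$ with coefficients in $\mathbb Q[t]$. Equations and upper bounds on absolute values stand for pairs of rules.

**Theorem 3.1** (A universal system). *For every $q$ there is a finite system of rules, containing $|y_l|\le1$ and $|\partial_iy_l|\le1$ for all its unknowns, with the following property. If $w_1,\dots,w_q\in C^2(\Omega)$ satisfy*

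$$|w_l|,\ |Dw_l|,\ |D^2w_l|\le1,\tag{3.1}$$

*then for some $\theta\in[0,1]$ the system has exactly one solution, and $y_l=w_l$ for $l\le q$. If the $w_l$ and $Dw_l$ are computable, a rational such $\theta$ can be computed from their programs.*

**Proof.** **Step 1. Signals.** Subject an unknown $G$ to the rules $\partial_iG=0$ for $i\ne2$, $|G|\le t_2$ and $0\le\partial_2G\le1$. Then $g=\partial_2G$ is an arbitrary measurable function of $t_2$ with values in $[0,1]$, and it determines $G$. We call $g$ a *signal*.

For two signals $g,g^+$, introduce an unknown $X$ with $\partial_iX=0$ for $i>2$ and

$$(2-t_1)\partial_1X+t_2\partial_2X=0,\qquad|X-G|\le t_1,\qquad|X-G^+/2|\le1-t_1.$$

The first rule makes $X$ constant on the curves $(2-t_1)t_2=\text{const}$. The second then gives $X=G((1-t_1/2)t_2)$. The third gives $G^+(t_2)=2G(t_2/2)$, that is,

$$g^+(t_2)=g(t_2/2).\tag{3.2}$$

Conversely, under (3.2) this $X$ satisfies the rules. So we may use the shifted signal $g^+$ in further rules.

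**Step 2. The run of the machine.** Take the machine of Lemma 1.7 with output states $(j,\pm)$, $1\le j\le(q+1)m$. Code a stack $(\epsilon_1,\epsilon_2,\dots)$ by

$$z=\sum_i3\epsilon_i4^{-i}\in[0,\tfrac14]\cup[\tfrac34,1].$$

Code a configuration by $\pi=(s,z_1,\bar z_1,z_2,\bar z_2,o_1,o_2)$, where $s$ is the indicator vector of the state and $\bar z_i=z_i^2$. Push and pop are affine in $z$, and hence affine in $(z,\bar z)$. For a given state $p$ and top bits $\epsilon\in\{0,1\}^2$, one step is therefore a rational affine map $\Phi_{p,\epsilon}$. Let $\theta$ be the code of the input. The initial configuration $\pi_0$ is linear in $1,\theta,\theta^2$.

Now regard the coordinates of $\pi$ as signals, and add signals $d_1,d_2,\chi$. With $D_i=\bar z_i-2t_1z_i+t_1^2$, impose

$$(2t_2-1)\chi\ge0,\qquad(2t_2-1)(1-\chi)\le0,\qquad|\pi-\pi_0|_\infty\le1-\chi,\tag{3.3}$$

$$(1-2t_1)d_i\le16D_i,\qquad(2t_1-1)(1-d_i)\le16D_i,\tag{3.4}$$

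$$|\pi^+-\Phi_{p,\epsilon}\pi|_\infty\le M\big(1-s_p+|d_1-\epsilon_1|+|d_2-\epsilon_2|\big)\qquad\forall\,p,\epsilon.\tag{3.5}$$

Here $|d_i-\epsilon_i|$ means $d_i$ or $1-d_i$. The integer $M$ bounds the left side of (3.5) whenever all coordinates lie in $[0,1]$.

Rule (3.3) says exactly that $\chi$ is the indicator of $(\frac12,1)$ and that $\pi=\pi_0$ there. Suppose that $\pi$ equals the $k$th configuration a.e. on $I_k=(2^{-k-1},2^{-k})$. Then $D_i=(t_1-z_i)^2$ there, and for a.e. $t_2\in I_k$ the rules (3.4) hold for all $t_1$. Putting $t_1=z_i$ forces $d_i$ to be the top bit. By (3.5) and (3.2), $\pi$ equals the next configuration on $I_{k+1}$.

Conversely, the true run satisfies all these rules. For (3.4), note that the left sides are at most $1$ and are positive only where $|t_1-z_i|\ge\frac14$. Thus the signals are uniquely determined and display the run.

**Step 3. Measurable functions of one variable.** For each $j$, introduce unknowns $F_j,F_j'$ with $\partial_1F_j=F_j'$, $\partial_iF_j=0$ for $i>1$, and

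$$\pm F_j+t_1^2\ge(8o_1-4)+(8o_2-4)t_1-10(1-s_{(j,\pm)}).\tag{3.6}$$

Let measurable functions $f_j:[0,1]\to[-1,1]$ be given, and put $F_j^*(t_1)=\int_0^{t_1}(t_1-u)f_j(u)\,du$. Let $\mathcal L$ consist of all triples $((j,\pm),o_1,o_2)$, with dyadic $o_i\in[0,1)$, for which

$$\pm F_j^*+t_1^2>(8o_1-4)+(8o_2-4)t_1\quad\text{on }[0,1].\tag{3.7}$$

Choose the input so that the machine emits $\mathcal L$.

The $F_j^*$ satisfy (3.6), because its right side is at most $-2$ outside the state $(j,\pm)$. The functions $\pm F_j^*+t_1^2$ are convex, and their tangents have coefficients in $(-4,4)$. Each is therefore the supremum of its minorants (3.7). Hence (3.6) forces $\pm F_j\ge\pm F_j^*$ for both signs. So $F_j=F_j^*$ and $\partial_1F_j'=f_j$. We may thus use $(q+1)m$ arbitrarily prescribed measurable functions of $t_1$, with a fixed bound, in further rules.

**Step 4. Functions of all variables.** Write $t=(t_1,t')$. Enumerate the open rational boxes $J_k\times J_k'\subset\Omega$, and choose rational intervals $E_k\subset J_k$ with $|E_{k+1}|\le|E_k|/4$. Starting from $\varphi=0$, redefine $\varphi$ on $E_k$, at step $k$, to be the centre of $J_k'$. This process converges a.e., and at least two thirds of $E_k$ are never changed again. The graph of $\varphi$ over any set of full measure is therefore dense in $\Omega$.

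By Step 3, prescribe $\varphi$, $\varphi_0=|\varphi|^2$ and

$$B_l(t_1)=\nabla_{t'}w_l(t_1,\varphi(t_1)),\qquad A_l(t_1)=w_l(t_1,\varphi(t_1))-B_l\cdot\varphi.$$

These are $(q+1)m$ scalar functions bounded by $m$. Add unknowns $y_1,\dots,y_q$ with the rules

$$|y_l-A_l-B_l\cdot t'|\le|t'|^2-2\varphi\cdot t'+\varphi_0.\tag{3.8}$$

The right side equals $|t'-\varphi(t_1)|^2$, so $y_l=w_l$ is a solution by Taylor's formula. For any solution and a.e. $t_1$, (3.8) holds for all $t'$. Taking $t'=\varphi(t_1)$ shows that $y_l=w_l$ on a dense set, and hence everywhere.

In this unique solution, all unknowns and their first partial derivatives are bounded by $1$. We add these bounds as rules.

Finally, let $w_l$ and $Dw_l$ be computable. The $k$th step function above differs from $\varphi$ on a set of measure at most $|E_k|$. Hence the $F_j^*$ are computable, and the valid strict inequalities (3.7) can be enumerated by a program. Lemma 1.7 then yields a rational $\theta$. ∎

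## 4 Realization theorems

**a) Potentials and majorants.** Let $N=m+1$. The fundamental solution of $\Delta^N$ is a multiple of $|t|^{m+2}$ or of $|t|^{m+2}\log|t|$. Multiply it by a cut-off $\chi_0\in C_c^\infty(B(0,\delta))$ that equals $1$ near $0$, and call the product $P$. We take $\delta$ so small that all convolutions below have support in $\operatorname{int}\Omega$. With $k(t)=|t|^{1-m}1_{B(0,\delta)}$, we have

$$P\in C^2_c,\qquad\Delta^NP=\delta_0-\psi\ \text{ with }\psi\in C_c^\infty,\qquad|\partial^\beta P|\le Ck\ \text{ for }|\beta|<2N.$$

For an interior flow $\tau$, put

$$W[\tau]=P*\operatorname{div}\tau,\qquad B[\tau]=\psi*\tau,\qquad V[\tau]=\nabla\Delta^{N-1}W[\tau]+B[\tau].$$

Then $W[\tau]\in C^2$, $B[\tau]\in C^\infty$, and

$$\operatorname{div}V[\tau]=\operatorname{div}\tau,\qquad|\partial^\beta W[\tau]|\le C\,k*|\operatorname{div}\tau|\quad(|\beta|<2N).\tag{4.1}$$

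Next, let $\xi^0=\chi_0|t|^{1-m}t$ and $S_{ij}=\delta_{ij}\operatorname{div}\xi^0-\partial_i\xi^0_j$. The rows of $S$ are divergence-free, and

$$S=(m-1)\,k(t)\,\frac{t\otimes t}{|t|^2}+\text{a bounded, compactly supported field}.\tag{4.2}$$

We write $\mu\preceq\mu'$ if $\mu\le C\mu'+C'1_K$ for some positive constants and some compact $K\subset\operatorname{int}\Omega$.

**Lemma 4.1.** *Assume* 3) *of Theorem* 1.3. *There is an $m\times m$ matrix measure $T$, whose rows are divergence-free interior flows, such that*

$$|\sigma|,\ |T|,\ |\partial^\beta W[\tau]|\ \preceq\ \operatorname{tr}T\qquad(|\beta|<2N)$$

*for every $\tau=t_i\sigma'$, where $\sigma'$ is $\sigma$ or a row of $T$.*

**Proof.** Put $\rho=\operatorname{tr}T_0+|\operatorname{div}T_0|+|\operatorname{div}\sigma|$ and $g=k*\rho$. Applying $V$ row by row, define

$$T=T_0-V[T_0]+b\,S*\rho\tag{4.3}$$

with a large integer $b$. Then $\operatorname{div}T=0$ and $|V[T_0]|\preceq g$. By (4.2), for $b$ large,

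$$|\sigma|+|T|\preceq\operatorname{tr}T_0+g\preceq\operatorname{tr}T.$$

Also $|\operatorname{div}\tau|\preceq\rho+g$. The convolution $k*k$ is $O(|t|^{2-m})$ for $m>2$ and logarithmic for $m=2$. Hence $k*k\le Ck+C$, and so $k*g\preceq g$. Now (4.1) gives $|\partial^\beta W[\tau]|\preceq g$. ∎

**b) Linear conditions for flows.** A *condition* is an inequality $b(t,\nu)\ge0$ between measures, where $b(t,\cdot)$ is a linear form with coefficients in $\mathbb Q[t]$. A commodity is *closed* if its supply is zero. We use two devices. Both rest on the fact that a compactly supported distribution vanishes if one of its first partial derivatives does.

*Reference commodities.* Let $f$ be a polynomial. Give a commodity the supply $-\partial_1(f\omega)$, and require all its entries except the first to vanish. Its flow must then be $f\omega\,e_1$.

*Functions.* Take $\binom m2$ closed commodities, and require them to have the form $g_je_i-g_ie_j$, $i<j$. Being closed then means that $g$ is curl-free. Since $\mathbb R^m\setminus\Omega$ is connected, this holds exactly if $g=DY$ for a unique $Y\in BV(\mathbb R^m)$ vanishing outside $\Omega$. Take a second such family $\tilde g=D\tilde Y$, and require $\tilde g_2=t_1g_2$. This is equivalent to $\tilde Y=t_1Y$, and then $Y=\tilde g_1-t_1g_1$. So conditions may involve unknown $BV$ functions vanishing outside $\Omega$, together with their first derivatives.

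**Lemma 4.2.** *For every $q$ there is a finite list of commodities and conditions, divided into a core and $q$ blocks. The core contains the reference commodities with $f=1,\theta,\theta^2$, and all other commodities are closed. The core conditions involve only the core. The conditions of a block involve only that block and the core.*

*Let $w_1,\dots,w_q\in C^2\cap W_1^{2N-1}$ have compact support in $\operatorname{int}\Omega$ and satisfy* (3.1). *With $\theta$ from Theorem* 3.1, *the following holds.*

1) *Exactly one feasible flow of the core satisfies the core conditions. Its entries are bounded by $4\omega$.*

2) *Given this flow, exactly one feasible flow of block $l$ satisfies the conditions of that block. Its entries are bounded by $\sum_{|\beta|<2N}|\partial^\beta w_l|$. Up to sign, they include all $\partial^\beta w_l$ with $0<|\beta|<2N$, and $w_l$ is a fixed combination of them with polynomial coefficients.*

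**Proof.** In the core, represent each unknown $y$ of Theorem 3.1 by a function $Y=\omega^2y$, subject to $|\partial_iY|\le3\omega$. The measures $\omega,\theta\omega,\theta^2\omega$ are available as entries of the reference commodities. Multiply each rule by $\omega^3$ and substitute

$$\omega^3y=\omega Y,\qquad\omega^3\partial_iy=\omega\,\partial_iY-2Y\partial_i\omega,\qquad\omega^3\theta^j=\omega^2\cdot\theta^j\omega.$$

This turns the rules into conditions. If the conditions hold, then $Y/\omega^2$ is locally Lipschitz in $\operatorname{int}\Omega$ and satisfies the rules. Its gradient is thus bounded, and it extends to a solution on $\Omega$. Conversely, the solution from Theorem 3.1 satisfies $|\partial_iY|\le3\omega$ and $|\partial_i(t_1Y)|\le4\omega$. This proves 1).

Block $l$ consists of functions $H_\beta$, $|\beta|\le2N-2$. Its conditions are $\omega^2H_0=Y_l$ and $\partial_iH_\beta=H_{\beta+e_i}$ for $|\beta|\le2N-3$. They hold exactly if $H_\beta=\partial^\beta w_l$ for all $\beta$. This proves 2). ∎

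**c) Proof of Theorem 1.3.** Theorem 1.2 gives 1) ⇒ 2), and Lemma 2.1 gives 2) ⇒ 3). The data (1.5)–(1.6) satisfy (V2) and (V3), so 4) ⇒ 1). It remains to prove 3) ⇒ 4).

**Step 1. Normalization.** Take $T$ and the $m(m+1)$ flows $\tau$ from Lemma 4.1. Let $w_1,\dots,w_q$, with $q=m(m+1)^2$, be the functions $W[\tau]$ and the components of the $B[\tau]$. Divide $\sigma$ and $T$, and hence the $w_l$, by a large integer $c$. Then (3.1) holds. Since $\omega$ has a positive minimum on compact subsets of $\operatorname{int}\Omega$, we also get

$$\omega+|\sigma|+|T|+\sum_l\sum_{|\beta|<2N}|\partial^\beta w_l|\le C(\operatorname{tr}T+\omega).\tag{4.4}$$

Multiplying $\alpha$ by $c$ multiplies the optimal flows by $c$. It therefore suffices to prove 4) for the normalized $\sigma$ with $c=1$.

**Step 2. Commodities and conditions.** The first commodity has the supply $-\operatorname{div}\sigma$. It is followed by the commodities of Lemma 4.2, by $m$ closed commodities for the rows of $T$, and by one closed commodity $\eta[\tau]$ for each $\tau=t_i\sigma'$. To the conditions of Lemma 4.2 we add

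$$\eta[\tau]+\nabla\Delta^{N-1}W[\tau]+B[\tau]=t_i\sigma'.\tag{4.5}$$

Here each term is read as the corresponding linear form in the entries of the unknown flow. Write all conditions as $b_j(t,\nu)\ge0$, scaled so that $|b_j(t,v)|\le|v|_\infty$ on $\Omega$. These forms depend only on $m$.

By (4.1), the given $\sigma$, $T$ and $w_l$ define a feasible flow $\nu^*$ satisfying all conditions. It is the only one. Indeed, Lemma 4.2 determines the core and the blocks. Taking the divergence of (4.5) determines $\operatorname{div}(t_i\sigma')$, and therefore

$$\sigma_i'=\operatorname{div}(t_i\sigma')-t_i\operatorname{div}\sigma'.\tag{4.6}$$

Then (4.5) determines $\eta[\tau]$.

**Step 3. Optimality.** Let $Z(v)$ be the trace of the rows belonging to $T$, plus the first entry of the reference commodity with $f=1$. By (4.4) and Lemma 4.2, $|\nu^*|\le\kappa Z(\nu^*)$ for some integer $\kappa$.

The norm (1.5) satisfies $r(t,v)\ge\kappa Z(v)$. Equality holds exactly if $|v|_\infty\le\kappa Z(v)$ and $b_j(t,v)\ge0$ for all $j$. Linear test functions in (1.2) show that $Z(\nu(\Omega))$ has the same value for all feasible $\nu$. Hence

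$$R(\nu)\ge\kappa Z(\nu(\Omega))=R(\nu^*).$$

Equality forces $\nu$ to satisfy all conditions, and so $\nu=\nu^*$. ∎

**d) Elimination of the position from the cost rate.** The idea is to let further commodities carry the position along with the flow. Let $\mathcal P$ be the convex cone of $m\times m$ matrices $A$ with $e\cdot Ae\ge-\frac14\operatorname{tr}A$ for all unit vectors $e$.

**Lemma 4.3.** *Let the coordinates of $z\in\mathbb R^d$ include $m\times m$ matrices $\Theta_\beta$, $|\beta|\le2$. For $s\in\Omega$, let $\mathcal C(s)\subset\mathbb R^d$ be a convex cone on which*

$$\Theta_\beta=s^\beta\Theta_0,\qquad\Theta_0\in\mathcal P,\qquad|z|\le\kappa\operatorname{tr}\Theta_0.\tag{4.7}$$

*Let $\mathcal C$ be the convex hull of all these cones. Suppose that a measure $\mu^*$ lies in $\mathcal C(t)$, that $\mu$ lies in $\mathcal C$, and that their components $\Theta_\beta$ have the same divergences. Then $\mu$ lies in $\mathcal C(t)$.*

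**Proof.** Write the Jacobian of $t\mapsto|t-s|^2(t-s)$ as $\sum_{|\beta|\le2}s^\beta D\zeta_\beta(t)$, with polynomial maps $\zeta_\beta$. Put $\Psi(t,z)=\sum_\beta D\zeta_\beta(t):\Theta_\beta$. For $z\in\mathcal C(s)$,

$$\Psi(t,z)=|t-s|^2\operatorname{tr}\Theta_0+2(t-s)\cdot\Theta_0(t-s)\ge\frac{|t-s|^2|z|}{2\kappa}.$$

Every element of $\mathcal C$ is a finite sum of such $z$. So $\Psi(t,\cdot)\ge0$ on $\mathcal C$, with equality exactly on $\mathcal C(t)$. The integral $\int\Psi(t,d\mu)$ depends only on the divergences of the $\Theta_\beta$. It therefore equals $\int\Psi(t,d\mu^*)=0$. ∎

**Proof of Theorem 1.4.**

**Step 1. A chain of majorants.** With the notation of Lemma 4.1, put

$$\rho_0=\rho+g,\quad\rho_{j+1}=k*\rho_j,\qquad T^0=T,\quad T^j=S*\rho_{j-1}\ \ (1\le j\le m),\quad T^{m+1}=0.$$

Since $k\in L_{(m+1)/m}$, Young's inequality shows that $\rho_{m+1}$ is bounded. We have $|T^j|\preceq\rho_j$ and $|T^j|\preceq\operatorname{tr}T^j$ for all $j$, and $\rho_j\preceq\operatorname{tr}T^j$ for $j\ge1$.

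Both $T_0$ and the leading term of (4.2) are positive semidefinite. If $b$ in (4.3) is large enough, each $T^j$ therefore lies in $\mathcal P$ up to a bounded, compactly supported field.

Replace $T^j$ by $T^j-\phi*T^j$, where $\phi\in C_c^\infty(B(0,\delta))$ has integral $1$ and vanishing moments of orders one and two. This preserves the stated properties and gives $\int t^\beta dT^j=0$ for $|\beta|\le2$.

**Step 2. Commodities.** Let $\tau$ be a row of $t^\beta T^j$, with $1\le|\beta|\le2$ and $j\le m$. Then $B[\tau]$ has mean zero. Hence $B[\tau]=\operatorname{div}E[\tau]$ for a smooth matrix field with compact support in the open cube.

Call $W[\tau]$ and the entries of $E[\tau]$ *functions of level $j$*. Add the $W[t_i\sigma]$ and the components of the $B[t_i\sigma]$ to level $0$. By (4.1), each function $w$ of level $j$ satisfies

$$|\partial^\beta w|\preceq\rho_{j+1}\preceq\operatorname{tr}T^{j+1}\qquad(|\beta|<2N).\tag{4.8}$$

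Divide everything by a large $c$, as before, and apply Lemma 4.2 to the functions of all levels. Add the commodity $\sigma$, closed commodities for the rows of the $T^j$ and for all $\eta[\tau]=\tau-V[\tau]$ (including $\tau=t_i\sigma$), and reference commodities with $f=t^\beta$, $1\le|\beta|\le2$. Let $\nu^*$ be the resulting flow.

In $\nu^*$, the matrices

$$\Theta^j_\beta=t^\beta(T^j+\omega I),\qquad|\beta|\le2,\quad0\le j\le m+1,$$

are linear forms in the entries with *constant* coefficients. Indeed, for $\beta\ne0$ and $j\le m$, each row $\tau$ of $t^\beta T^j$ equals $\eta[\tau]+\nabla\Delta^{N-1}W[\tau]+\operatorname{div}E[\tau]$. From now on, $\Theta^j_\beta$ denotes these forms.

**Step 3. The norm.** Arrange the conditions in groups $0,\dots,m+1$:

- Group $j$ contains the equations $\Theta^j_\beta=t^\beta\Theta^j_0$.
- For $j\ge1$, group $j$ contains the conditions of the blocks of level $j-1$.
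- Group $m+1$ contains the core conditions.
- Group $0$ contains (4.5) for $\sigma'=\sigma$, with $\eta[\tau]+\nabla\Delta^{N-1}W[\tau]$ treated as a single form.

Let $\Lambda_j$ be the vector of constant-coefficient forms occurring in group $j$, and let $Z=\sum_j\operatorname{tr}\Theta^j_0$. By Step 1, (4.8) and Lemma 4.2, for large $c$ and $\kappa$ the measure $\Lambda_j\nu^*$ satisfies (4.7) with $s=t$, and $|\nu^*|\le\kappa Z(\nu^*)$.

Define $\mathcal C_j(s)$ by (4.7) and the conditions of group $j$ at $t=s$. Let $\mathcal C_j$ be the convex hull of these cones. It is closed, since its section $\operatorname{tr}\Theta^j_0=1$ is the convex hull of a compact set. Let $\mathcal K$ be the cone of all $v$ such that $\Lambda_jv\in\mathcal C_j$ for all $j$, $|v|\le\kappa Z(v)$, and the reference rows are parallel to $e_1$.

Let $r$ be the norm whose unit ball is the convex hull of $\pm(\mathcal K\cap\{Z=1\})$ and a small centred cube on which $|Z|<1$. It is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. We have $r\ge Z$, with equality exactly on $\mathcal K$. As in c), $\nu^*$ is optimal and every optimal $\nu$ lies in $\mathcal K$.

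**Step 4. Uniqueness.** The reference rows of such a $\nu$ agree with those of $\nu^*$, and hence so do the $\Theta^{m+1}_\beta$. By Lemma 4.3, $\nu$ satisfies group $m+1$.

Suppose that $\nu$ satisfies groups $j+1,\dots,m+1$. By Lemma 4.2, its core and its blocks of level $j$ agree with those of $\nu^*$. Since $T^j$ and the $\eta[\tau]$ are closed, the divergences of the $\Theta^j_\beta$ agree as well. By Lemma 4.3, $\nu$ satisfies group $j$.

Thus all conditions hold. Formula (4.6) determines $\sigma$ and the rows of the $T^j$, and these determine the $\eta[\tau]$. Hence $\nu=\nu^*$. Multiplication by $c$ completes the proof. ∎

**e) Consequences.**

**Proof of Corollary 1.5.** Assertion 1) follows from Lemma 2.2 and Theorem 1.3.

For 2), choose disjoint balls $B(t^j,\varrho_j)$ in a compact subset of $\operatorname{int}\Omega$. Let $\sigma_j$ be a smooth divergence-free field of mass $2^{-j}$ supported in $B(t^j,2^{-j^2}\varrho_j)$. Then $\sum_j\sigma_j$ violates (1.4) for every $\varepsilon>0$.

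For 3), let $e$ be the first unit vector of $\mathbb R^{m-1}$. For $z\in Q$, consider the closed polygon through

$$(\tfrac14,z),\quad(\tfrac34,z),\quad(\tfrac34,z+\tfrac e3),\quad(\tfrac14,z+\tfrac e3),$$

with unit tangent $u$ and length measure $l_z$. Put $\sigma=\int u\,l_z\,d\mu(z)$ and $T_0=\int u\otimes u\,l_z\,d|\mu|(z)$. Then $\sigma$ is divergence-free and has the required form in the box. The matrix $T_0$ is positive semidefinite, and $|\sigma|\le\operatorname{tr}T_0$. Its divergence is a measure, because that of $u\otimes u\,l_z$ consists of four point masses of size $\sqrt2$. Theorem 1.4 applies. ∎

**Proof of Theorem 1.6.** Take $\sigma$ and $T_0$ from the preceding proof, with $\mu$ a unit point mass at a rational point. Carry out a) and c) with a cut-off $\chi_0$ whose derivatives are computable. The $w_l$ arise from length measures on rational segments and from point masses by finitely many sums, multiplications by coordinates, and convolutions with explicit integrable kernels. The last kernel is always $P$ or $\psi$. So the $w_l$ and $Dw_l$ are computable.

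Given a Turing machine, let $\lambda=2^{-j}$ if it halts at step $j$, and $\lambda=0$ if it never halts. This number can be approximated to any accuracy from the description of the machine. Replace the normalized $\sigma,T,w_l$ by $\lambda\sigma,\lambda T,\lambda w_l$. Since

$$\lambda\operatorname{tr}T+\omega=\lambda(\operatorname{tr}T+\omega)+(1-\lambda)\omega,$$

inequality (4.4) persists with the same $C\ge1$. Hence $c$ and $\kappa$ can be chosen independently of the machine.

By Theorem 3.1, we can compute a rational $\theta$ belonging to the functions $\lambda w_l$. The corresponding problem has a unique optimal flow. If $\lambda=0$, all its entries are bounded functions. If $\lambda>0$, its first row is a nonzero measure carried by a polygon. An algorithm as in the theorem would therefore decide the halting problem. ∎
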